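# Inconsistency of Expected Error Reduction in Gaussian Process Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected error reduction (EER) is the active learning rule that requests the label expected to reduce the classification error the most. We study it in Gaussian process classification on $[0,1]^d$, with the logistic link and a Matérn prior of smoothness $\nu>\max(1,d/2)$. The target is drawn from the prior, and all computations are exact. Random sampling is consistent in this model. We prove that EER is not: its expected excess error converges to a positive constant. This holds for every finite initial design, every tie-breaking rule, and every bounded lookahead depth or batch size. The failure differs from the known stalling of EER on finite pools, which random tie-breaking removes. The proof compares the covariances of the exact, non-Gaussian posterior with those of a Gaussian regression problem, with no regularity assumption on the spacing of the queries.

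## Quote

Kaplan (1964) illustrates a habit of scientific inquiry as follows.

> There is a story of a drunkard searching under a street lamp for his house key, which he had dropped some distance away. Asked why he didn't look where he had dropped it, he replied, "It's lighter here!"

For a classifier, the lit place is its current decision boundary, where a single label can always change some prediction. This paper concerns a learner that values labels only by such changes.

## 1 Introduction

In active learning, a learner chooses which inputs to have labeled. The most direct Bayesian rule computes, for each candidate, the classification error expected after its label is seen, and requests the label that makes this error smallest. This rule is known as expected error reduction (EER; Roy and McCallum, 2001; Zhu et al., 2003). It is exactly optimal when one label remains. It has been developed for Gaussian process classifiers by Kapoor et al. (2007) and Zhao et al. (2021b), the latter including continuous query spaces.

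Its long-run behavior is less well understood. Bect et al. (2019) proved that several greedy Bayesian designs are consistent when the target is drawn from a Gaussian process prior, but their theory assumes Gaussian observations. For binary labels, Zhao et al. (2021a) observed that, in finite models, the expected reduction can vanish at every candidate before the best classifier is found. Every query is then a maximizer, so the outcome depends on how ties are broken. Indeed, on a finite pool, random tie-breaking makes EER consistent in our model (Proposition 2). On a continuous domain, the criterion is strictly positive whenever the current classifier has a decision boundary, so this kind of stalling does not occur. Is exact EER with a correct prior consistent there?

We show that it is not. At the decision boundary the two classes are tied, and some label always has positive value. Away from the boundary, a few labels eventually cannot change the local prediction. A distant query is then valued only for what it reveals about the boundary, and we prove that this is too little to keep the whole domain explored. No bounded amount of lookahead changes the conclusion.

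The main difficulty is that the two values being compared both tend to zero, and that neither has a closed form. The error of a Gaussian approximation to the posterior must therefore be small relative to these vanishing values. We establish such a relative bound for adaptively chosen queries.

The remainder of this section defines the model. Section 2 defines EER, and Section 3 states the main result. Sections 4 and 5 give its proof and explain the two main lemmas. Sections 6 and 7 discuss related work and limitations. All lemmas are proved in the appendices.

### 1.1 Problem setup

Let $X=[0,1]^d$. The target $f$ is a centered Gaussian process with an isotropic Matérn kernel $k$. Its variance and length scale are arbitrary positive numbers, and its smoothness satisfies
$$\nu>\max(1,d/2).$$
For example, this covers $\nu=3/2$ for $d\le2$ and $\nu=5/2$ for $d\le4$.

Let $\eta(t)=1/(1+e^{-t})$. In round $n$, the learner chooses $x_n\in X$, using past observations and possibly independent randomization. It receives a label $y_n\in\{0,1\}$ that, given $f$, $x_n$ and the past, equals $1$ with probability $\eta(f(x_n))$. Repeated queries are allowed.

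Let $\mathcal F_n$ be the history after $n$ rounds, and let $\mathbb E_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ refer to the posterior. Write
$$p_n(z)=\mathbb E_n\,\eta(f(z)),\qquad \delta_n=p_n-\tfrac12,\qquad \delta=\eta\circ f-\tfrac12 .$$
The learner predicts label $1$ where $\delta_n>0$. For a uniform test point, its posterior probability of error is $\int_X(\frac12-|\delta_n|)$. Its expected excess error over the classifier that knows $f$ is
$$\mathrm R(n)=\mathbb E\int_X\big(|\delta(z)|-|\delta_n(z)|\big)\,dz .$$
By Jensen's inequality, $\mathrm R(n)$ is nonnegative and nonincreasing.

### 1.2 Consistency and dense queries

**Definition 1 (Consistency).** A sampling rule is consistent if $\mathrm R(n)\to0$.

Let $\mathcal D$ be the event that $\{x_n:n\ge1\}$ is dense in $X$.

**Lemma 1 (Criterion for consistency).** A sampling rule is consistent if and only if $\mathbb P[\mathcal D]=1$.

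In particular, uniform random sampling is consistent.

## 2 Expected Error Reduction and Its Gain Function

### 2.1 Plans and gains

A *plan* $\pi$ of depth $b$ specifies, for each label sequence $\omega\in\{0,1\}^b$, queries $u_1(\omega),\dots,u_b(\omega)\in X$. The query $u_\ell$ depends only on $\omega_1,\dots,\omega_{\ell-1}$. A *batch* is a plan whose queries do not depend on $\omega$. The likelihood of $\omega$ is
$$\Lambda_\omega=\prod_{\ell=1}^b\eta(f(u_\ell))^{\omega_\ell}\big(1-\eta(f(u_\ell))\big)^{1-\omega_\ell}.$$
Define
$$P_\omega=\mathbb E_n\Lambda_\omega,\qquad c_\omega(z)=\mathrm{Cov}_n\big(\eta(f(z)),\Lambda_\omega\big).$$
Then $\sum_\omega P_\omega=1$ and $\sum_\omega c_\omega=0$. Observing $\omega$ changes $\delta_n$ to $\delta_n+c_\omega/P_\omega$. The expected reduction of the error, which we call the *gain*, is therefore
$$G_n(\pi)=\int_X\Big(\sum_\omega|P_\omega\delta_n(z)+c_\omega(z)|-|\delta_n(z)|\Big)dz. \tag{1}$$
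The gain is continuous in the queries, so maximizers exist.

**Definition 2 (EER with lookahead at most $b$).** The learner begins with an arbitrary finite initial design and then repeats the following steps.

1. Choose a depth $b'\le b$.
2. Select a maximizer of $G_n$ among all plans, or among all batches, of depth $b'$. Ties may be broken by any measurable, possibly randomized, rule.
3. Execute one or more initial steps of the selected plan.

Standard EER is the case $b=1$. The definition also covers batch selection and receding-horizon planning.

### 2.2 Two consistent variants

The following facts show which features of the problem matter. Their proofs adapt the supermartingale argument of Bect et al. (2019).

**Proposition 2 (Finite pools and logarithmic loss).** Let $b=1$.

(a) If queries and test points are restricted to the same finite subset of $X$, and ties are broken uniformly at random, then EER is consistent.

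(b) On $X$, the rule that maximizes the expected reduction of logarithmic loss, in place of classification error, is consistent.

## 3 Main Result: Inconsistency of Expected Error Reduction

Let $Z=\{z\in X:f(z)=0\}$ be the true decision boundary. Define the event
$$\mathcal U=\{Z\ne\emptyset,\ \ Z\cap\partial X=\emptyset,\ \ \nabla f\neq0\text{ on }Z\}.$$

**Theorem 3 (Main theorem).** Let $\nu>\max(1,d/2)$ and $b<\infty$. For every EER rule with lookahead at most $b$, the following hold.

(i) Almost surely on $\mathcal U$, some open ball in $X$ is never queried.

(ii) $\lim_{n\to\infty}\mathrm R(n)>0$.

**Corollary 4 (Required lookahead).** Fix depths $b_1,b_2,\dots$. Suppose that stage $j$ selects an optimal plan, or an optimal batch, of depth $b_j$ and executes all of it. This rule is consistent if and only if $\sup_j b_j=\infty$.

*Proof.* Necessity is Theorem 3. For sufficiency, the selected plan gains at least as much as $b_j$ independent uniform queries do on average. Earlier data cannot increase the expected error. Hence the excess error after stage $j$ is at most that of $b_j$ uniform queries alone. Apply Lemma 1 and the monotonicity of $\mathrm R$. ∎

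**Remark 1 (Fixed targets).** By dominated convergence, there is a set of targets of positive prior probability on each of which the frequentist expected excess error does not tend to zero.

**Remark 2 (Approximate maximization).** For $b=1$, the proof also applies to any rule whose query attains a fixed positive fraction of the maximal gain.

## 4 Proof of Theorem 3

We suppose that the queries are dense and show that EER then eventually stops querying away from $Z$, which is a contradiction.

Fix a non-integer $\alpha$ with $\max(1,d/2)<\alpha<\nu$. All statements below hold almost surely. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the kernel, on $b$, and on the realization of $f$ and of the entire run. They do not depend on $n$, on points of $X$, or on the plan. Terms $o(\cdot)$ are uniform in the same sense.

Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$. At time $n$, define
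$$w(x)=\mathbb E_n\,\eta'(f(x)),\qquad Q(h,h')=\langle h,h'\rangle+\sum_{i=1}^n w(x_i)h(x_i)h'(x_i).$$
Let $g$ be the reproducing kernel of $(H,Q)$, and set
$$\sigma(x)^2=g(x,x)=\max\{h(x)^2:Q(h,h)\le1\},\qquad \bar\sigma=\max_X\sigma .$$
Thus $g$ would be the posterior covariance if observation $i$ were Gaussian with precision $w(x_i)$. We suppress the dependence of these objects on $n$.

**Lemma 5 (Dense queries).** For any sampling rule,
$$w,\ p_n,\ 1-p_n\gtrsim1,\qquad \|\delta_n\|_{C^\alpha}\lesssim1,\qquad \mathrm{Var}_n\,\eta(f(x))\lesssim\bar\sigma^2 .$$
On $\mathcal D$, we also have $\bar\sigma\to0$ and $\delta_n\to\delta$ in $C^1(X)$.

From now on, work on $\mathcal U\cap\mathcal D$. Let $Z^t$ be the closed $t$-neighborhood of $Z$, and fix $\rho>0$ with $3\rho<\mathrm{dist}(Z,\partial X)$. Call a point *far* if it lies in $X\setminus Z^{2\rho}$.

For large $n$, Lemma 5 implies that the estimated boundary $\Gamma=\{z\in X:\delta_n(z)=0\}$ is a nonempty compact hypersurface in $Z^\rho$, on which $|\nabla\delta_n|\asymp1$. Define
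$$\|\varphi\|_\Gamma^2=\int_\Gamma\frac{\varphi^2}{|\nabla\delta_n|}\,dS,\qquad M=\max_{x\in X}\|g(\cdot,x)\|_\Gamma>0 .$$
Here $dS$ is surface measure, which is counting measure when $d=1$.

The next three lemmas hold on $\mathcal U\cap\mathcal D$, for large $n$ and all plans of depth at most $b$.

**Lemma 6 (The gain is a boundary integral).**
$$G_n(\pi)=(1+o(1))\sum_\omega\frac{\|c_\omega\|_\Gamma^2}{P_\omega}.$$

**Lemma 7 (Linearization of the posterior covariance).** Let $\beta_{\omega,\ell}=\mathbb E_n[\Lambda_\omega(\omega_\ell-\eta(f(u_\ell)))]$. Then
$$\Big\|c_\omega-w\sum_\ell\beta_{\omega,\ell}\,g(\cdot,u_\ell)\Big\|_\Gamma\lesssim\bar\sigma M .$$

**Lemma 8 (Locality).** Every far point $x$ satisfies $\|g(\cdot,x)\|_\Gamma\lesssim\bar\sigma M$.

*Proof of Theorem 3.* For $u\in X$, let
$$v_u=w\,g(\cdot,u),\qquad V(u)=p_n(u)(1-p_n(u))\|v_u\|_\Gamma^2,\qquad V^*=\max_XV .$$
Lemmas 5 and 8 give
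$$V^*\asymp M^2,\qquad V(u)=o(M^2)\quad\text{for far }u. \tag{2}$$

Given a plan, define the probability distribution
$$\widetilde P_\omega=\prod_\ell p_n(u_\ell)^{\omega_\ell}(1-p_n(u_\ell))^{1-\omega_\ell}.$$
By Lemma 5,
$$\widetilde P_\omega\gtrsim1,\qquad P_\omega=\widetilde P_\omega+o(1),\qquad \beta_{\omega,\ell}=\widetilde P_\omega\,(\omega_\ell-p_n(u_\ell))+o(1).$$
Since $\|v_u\|_\Gamma\lesssim M$, Lemmas 6 and 7 yield
$$G_n(\pi)=\sum_\omega\widetilde P_\omega\Big\|\sum_\ell(\omega_\ell-p_n(u_\ell))\,v_{u_\ell}\Big\|_\Gamma^2+o(M^2).$$
Under $\widetilde P$, the summands inside the norm are martingale differences, so they are orthogonal. Therefore
$$G_n(\pi)=\sum_\omega\widetilde P_\omega\sum_\ell V(u_\ell(\omega))+o(M^2). \tag{3}$$

Consider any depth $b'\le b$. By (3), the batch that repeats a maximizer of $V$ has gain $b'V^*+o(M^2)$. If a plan contains a far query $u_\ell(\omega)$, then (2) and (3) bound its gain by
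$$b'V^*-\widetilde P_\omega V^*+o(M^2).$$
For large $n$, this is strictly smaller. Thus, from some time on, no selected plan contains a far query.

The far region has nonempty interior and receives only finitely many queries, contradicting $\mathcal D$. Hence $\mathbb P[\mathcal U\cap\mathcal D]=0$, which proves (i).

The conditions defining $\mathcal U$ are open in $C^1(X)$. They hold for $x\mapsto|x-o|^2-1/100$, where $o$ is the center of $X$. This function is the restriction of an element of $H$, so $\mathbb P[\mathcal U]>0$ by fact (F3) in Appendix A. Thus $\mathbb P[\mathcal D]<1$, and Lemma 1 proves (ii). ∎

## 5 Proof Sketches of Lemmas 7 and 8

### 5.1 Sketch of the proof of Lemma 7

An approximation of the covariance with error $o(\sigma(z)\sigma(x))$ would not suffice. The boundary may be sampled far more heavily than the rest of the domain, and this error may then exceed $M$.

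We instead integrate by parts under the exact posterior. This expresses the main error as
$$\sum_i\zeta(x_i)\,g(\cdot,x_i),$$
where $\zeta(x_i)$ measures the nonlinearity of the link at query $i$. Each $g(\cdot,x_i)$ has norm at most $M$, so it suffices to show that $\sum_i|\zeta(x_i)|$ is small.

A second integration by parts and the Brascamp–Lieb inequality bound this sum in terms of $\sum_i\sigma(x_i)^4$. The latter is bounded for every design when $\nu>d/2$.

### 5.2 Sketch of the proof of Lemma 8

The function $g(\cdot,z)$ is $Q$-orthogonal to every function that vanishes at $z$. We test it against a copy of itself that is cut off near the decision boundary. The queries contribute a nonnegative term, whatever their locations. This bounds the $Q$-norm of the far part of $g(\cdot,z)$ by the $L^2(X)$ norm of $g(\cdot,z)$. Evaluating at a far point $x$ then supplies the small factor $\sigma(x)$.

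## 6 Related Work

**Expected error reduction:** Roy and McCallum (2001) considered both classification error and logarithmic loss. Theorem 3 and Proposition 2(b) separate these choices in a standard model. Zhao et al. (2021a) traced the stalling of EER to the piecewise linearity of the classification error and proposed a modified criterion. Tan et al. (2021) proved convergence for strictly proper scoring rules in finite models. To our knowledge, no earlier result decides the consistency of unmodified EER for Gaussian process classification on a continuous domain.

**Sampling bias:** Learners that query near their current boundary can miss an entire cluster (Schütze et al., 2006; Dasgupta and Hsu, 2008). EER has no such restriction built in, since it evaluates the effect of a label on the whole domain. Lemmas 7 and 8 show that it nevertheless leaves part of the domain unexplored.

**Greedy Gaussian process designs:** Yarotsky (2013) constructed a function on which expected improvement is inconsistent. Bect et al. (2019) showed that such functions have prior probability zero, and proved consistency for the knowledge gradient and two criteria for excursion sets. For EER with binary labels, the exceptional targets have positive prior probability.

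**Value of information and ties:** Radner and Stiglitz (1984) showed that small amounts of information can have no marginal value. Komiyama (2022) proved that the Bayes optimal best arm identification algorithm can neglect an arm when two others are tied. That proof compares a lower bound on the value of sampling the tied arms with an upper bound for the remaining arm, and the last step of our proof is a comparison of the same type. Tied arms have probability zero under a continuous prior, whereas decision boundaries have positive probability.

**Analytic tools:** Lemma 8 uses the Caccioppoli cutoff argument from elliptic regularity (Giaquinta, 1983). It is related to the screening effect in kriging (Stein, 2002).

## 7 Discussion

Exact inference, a correct prior, and bounded lookahead do not make EER consistent. Consistency is restored by logarithmic loss, by unbounded batch sizes, or, by Lemma 1, by inserting infinitely many uniform random queries.

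The theorem does not quantify the limiting excess error. It also does not cover the squared exponential kernel, whose Hilbert space is not closed under multiplication by cutoff functions. The condition $\nu>d/2$ enters only through Lemma 7, and we expect that it can be removed.

**Conjecture (Open problem: High dimensions).** Theorem 3 holds for all $\nu>1$ and all $d$.

## References

- Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A).
- Bogachev, V. I. (1998). *Gaussian Measures*. AMS.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22.
- Dasgupta, S. and Hsu, D. (2008). Hierarchical sampling for active learning. *ICML*.
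- Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press.
- Kaplan, A. (1964). *The Conduct of Inquiry*. Chandler.
- Kapoor, A., Horvitz, E., and Basu, S. (2007). Selective supervision: Guiding supervised learning with decision-theoretic active learning. *IJCAI*.
- Komiyama, J. (2022). Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.
- Radner, R. and Stiglitz, J. (1984). A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*.
- Roy, N. and McCallum, A. (2001). Toward optimal active learning through sampling estimation of error reduction. *ICML*.
- Schütze, H., Velipasaoglu, E., and Pedersen, J. (2006). Performance thresholding in practical text classification. *CIKM*.
- Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.*, 30.
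- Tan, W., Du, L., and Buntine, W. (2021). Diversity enhanced active learning with strictly proper scoring rules. *NeurIPS*.
- van der Vaart, A. and van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. *JMLR*, 12.
- Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*, 56.
- Zhao, G., Dougherty, E., Yoon, B.-J., Alexander, F., and Qian, X. (2021a). Uncertainty-aware active learning for optimal Bayesian classifier. *ICLR*.
- Zhao, G., Dougherty, E., Yoon, B.-J., Alexander, F., and Qian, X. (2021b). Efficient active learning for Gaussian process classification by error reduction. *NeurIPS*.
- Zhu, X., Lafferty, J., and Ghahramani, Z. (2003). Combining active learning and semi-supervised learning using Gaussian fields and harmonic functions. *ICML Workshop on the Continuum from Labeled to Unlabeled Data*.

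## Appendix A: General Lemmas

We use the following standard facts (Bogachev, 1998; van der Vaart and van Zanten, 2011; Brascamp and Lieb, 1976).

**(F1)** $H$ is the Sobolev space $H^s(\mathbb R^d)$ with $s=\nu+d/2$. Its inner product is $\langle h,h'\rangle=\int\mu\,\hat h\,\overline{\hat h'}$, where $\mu(\xi)=a(\kappa^2+|\xi|^2)^s$ for some $a,\kappa>0$. Moreover, $\|h\|_{C^\alpha(X)}\le C\|h\|_H$.

**(F2)** The paths of $f$ lie in $C^\alpha(X)$, and $\|f\|_{C^\alpha}$ has finite exponential moments of all orders (Fernique).

**(F3)** For $h\in H$, the laws of $f$ and $f+h$ on $X$ are equivalent (Cameron–Martin). Every $C^1(X)$-neighborhood of $h$ has positive prior probability.

**(F4)** For a density proportional to $e^{-U}$ on $\mathbb R^m$ with $\nabla^2U\succ0$, we have $\mathrm{Var}\,\Theta\le\mathbb E[\nabla\Theta^\top(\nabla^2U)^{-1}\nabla\Theta]$ (Brascamp–Lieb).

By (F2) and martingale convergence, almost surely
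$$\sup_n\mathbb E_n\exp(q\|f\|_{C^\alpha})<\infty\qquad\text{for every }q\in\mathbb N. \tag{4}$$
Let $W=e^{\|f\|_\infty}$. Since $e^{-|t|}/4\le\eta'(t)\le1/4$, Jensen's inequality and (4) give $1\lesssim w\le1/4$. Consequently,
$$\sum_ig(z,x_i)^2\lesssim Q\big(g(\cdot,z),g(\cdot,z)\big)=\sigma(z)^2. \tag{5}$$

A *test variable* $\Theta$ is a smooth function of finitely many values of $f$ that, together with its derivatives, has polynomial growth. Write $\partial_h\Theta$ for its derivative in direction $h$, and set
$$|\nabla\Theta|_*=\sup\{\partial_h\Theta:Q(h,h)\le1\}.$$
For finite $p$, the notation $\|\cdot\|_p$ denotes the posterior $L^p$ norm.

**Lemma 9 (Moment bounds).** For each fixed $p\in\{2,4,8,\dots\}$ and every test variable,
$$\|\Theta-\mathbb E_n\Theta\|_p\lesssim\big\||\nabla\Theta|_*\big\|_{2p}.$$
In particular:

(a) If $\partial_h\Theta=D\,h(x)$, then $\|\Theta-\mathbb E_n\Theta\|_p\lesssim\sigma(x)\|D\|_{2p}$.

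(b) If $\partial_h\Theta=\sum_iD_i\,h(x_i)$, then $\|\Theta-\mathbb E_n\Theta\|_p^2\lesssim\sum_i\|D_i\|_{2p}^2$.

*Proof.* Consider the values of $f$ at the distinct points among the queries and the arguments of $\Theta$. Let $K$ be their prior covariance matrix, and let $\mathbf e_i$ be the coordinate vector of $x_i$. The negative log posterior has Hessian
$$K^{-1}+\sum_i\eta'(f(x_i))\mathbf e_i\mathbf e_i^\top\ \succeq\ W^{-1}\Big(K^{-1}+\sum_iw(x_i)\mathbf e_i\mathbf e_i^\top\Big).$$
The quadratic form in parentheses is the minimum of $Q(h,h)$ over interpolants $h$. Thus (F4) gives
$$\mathrm{Var}_n\Theta\le\mathbb E_n[W|\nabla\Theta|_*^2].$$

Take $\Theta$ centered. Applying this inequality to $\Theta^m$ and using Hölder's inequality gives
$$\|\Theta\|_{2m}^{2m}\le\|\Theta\|_m^{2m}+m^2\|\Theta\|_{2m}^{2m-2}\big\|W^{1/2}|\nabla\Theta|_*\big\|_{2m}^2 .$$
Hence $\|\Theta\|_{2m}^2\le\|\Theta\|_m^2+m^2\|W^{1/2}|\nabla\Theta|_*\|_{2m}^2$. Induction over powers of two, followed by the Cauchy–Schwarz inequality and (4), proves the first claim.

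In case (a), $|\nabla\Theta|_*=|D|\sigma(x)$. In case (b), $|\nabla\Theta|_*^2\lesssim\sum_iD_i^2$, and Minkowski's inequality applies. ∎

Define the centered variables
$$e_z=f(z)-\mathbb E_nf(z),\qquad A_z=\eta(f(z))-p_n(z)-w(z)e_z,\qquad r_z=\sum_ig(z,x_i)A_{x_i}.$$

**Lemma 10 (Integration by parts).** For every test variable and every $z\in X$,
$$\mathbb E_n[\Theta e_z]=\mathbb E_n[\partial_{g(\cdot,z)}\Theta]-\mathbb E_n[\Theta r_z].$$

*Proof.* For a finite sum $h=\sum_ja_jk(\cdot,z_j)$, apply Gaussian integration by parts under the prior to the product of $\Theta$ and the likelihood. This gives
$$\mathbb E_n\partial_h\Theta=\mathbb E_n\Big[\Theta\Big(\sum_ja_jf(z_j)+\sum_i(\eta(f(x_i))-y_i)h(x_i)\Big)\Big].$$
The reproducing property shows that
$$g(\cdot,z)=k(\cdot,z)-\sum_iw(x_i)g(z,x_i)k(\cdot,x_i).$$
For this choice of $h$, the factor multiplying $\Theta$ is $e_z+r_z$ plus a constant. Taking $\Theta=1$ shows that the constant is zero. ∎

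**Lemma 11 (Sum of squared variances).** We have $\sum_{i\le n}\sigma(x_i)^4\lesssim1$.

*Proof.* Let $w_0>0$ be a lower bound for $w$, valid for all $n$. For $0<v\le k(0,0)$, put $I=\{i:\sigma(x_i)^2\ge v\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $(k(x_i,x_j))_{i,j\in I}$.

Deleting the queries outside $I$ and lowering the other weights to $w_0$ decreases $Q$, and therefore increases $\sigma$. The covariance formula for Gaussian regression then gives, for any $L$,
$$v|I|\le\sum_j\frac{\lambda_j}{1+w_0\lambda_j}\le\frac L{w_0}+\sum_{j>L}\lambda_j .$$

Divide $X$ into $m^d$ equal cubes. Piecewise polynomials of degree $\lfloor\alpha\rfloor$ form a space of dimension $L\le Cm^d$. By Taylor's theorem and (F2), they approximate a fresh draw from the prior with mean squared uniform error at most $Cm^{-2\alpha}$. The variational characterization of eigenvalues gives $\sum_{j>L}\lambda_j\le C|I|m^{-2\alpha}$.

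Choosing $m=\lceil(2C/v)^{1/(2\alpha)}\rceil$ yields $|I|\lesssim v^{-1-d/(2\alpha)}$. Therefore
$$\sum_i\sigma(x_i)^4=\int_0^{k(0,0)}2v\,\#\{i:\sigma(x_i)^2\ge v\}\,dv\lesssim\int_0^{k(0,0)}v^{-d/(2\alpha)}dv .$$
The last integral is finite because $\alpha>d/2$. ∎

## Appendix B: Proofs of Lemmas 5 and 1

*Proof of Lemma 5.* We have shown that $w\gtrsim1$. Since $\eta'=\eta(1-\eta)$, both $p_n$ and $1-p_n$ are at least $w$. The norm $\|\eta\circ f\|_{C^\alpha}$ is bounded by a polynomial in $\|f\|_{C^\alpha}$, so (4) bounds $\|\delta_n\|_{C^\alpha}$. The variance bound is Lemma 9(a).

Suppose that $m$ queries lie within distance $t$ of $x$, and let $Q(h,h)\le1$. At one of those queries, $|h|\lesssim m^{-1/2}$. By (F1), $h$ has a bounded Lipschitz constant, so $\sigma(x)\lesssim t+m^{-1/2}$. On $\mathcal D$, every ball receives infinitely many queries. Compactness of $X$ gives $\bar\sigma\to0$.

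For fixed $z$, martingale convergence gives
$$\delta_n(z)\to\delta_\infty(z):=\mathbb E[\delta(z)\mid\mathcal F_\infty],\qquad \mathrm{Var}_n\delta(z)\to\mathrm{Var}(\delta(z)\mid\mathcal F_\infty).$$
The second limit is zero on $\mathcal D\in\mathcal F_\infty$, so $\delta_\infty(z)=\delta(z)$ there. This holds simultaneously for all rational $z$. Since $\alpha>1$, the Arzelà–Ascoli theorem gives convergence in $C^1(X)$. ∎

*Proof of Lemma 1.* If $\mathbb P[\mathcal D]=1$, Lemma 5 and dominated convergence give $\mathrm R(n)\to0$.

Conversely, suppose that $\mathrm R(n)\to0$. For almost every $z$, we then have $\mathbb E|\delta_\infty(z)|=\mathbb E|\delta(z)|$. Since $f(z)\ne0$ almost surely, this implies
$$\operatorname{sgn}\delta_\infty(z)=\operatorname{sgn}f(z)\quad\text{almost surely}. \tag{6}$$
Fix an open ball $O\subset X$, a point $z\in O$ satisfying (6), and $h\in C_c^\infty(O)$ with $h(z)=1$. Let $\mathcal N$ be the event that $O$ is never queried. Write $\mathbb P_\varphi$ for the law of the history when the target is $\varphi$, and regard $S=\operatorname{sgn}\delta_\infty(z)$ as a function of the history.

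By (6) and (F3), for prior-almost every $\varphi$ and all integers $t$,
$$\mathbb P_{\varphi+th}\big[S\ne\operatorname{sgn}(\varphi(z)+t)\big]=0 .$$
The runs under $\varphi$ and $\varphi+th$ can be coupled to agree until the first query in $O$. Their laws therefore coincide on $\mathcal N$. Taking $t$ large and positive, and then large and negative, shows that $\mathbb P_\varphi[\mathcal N]=0$.

Hence $\mathbb P[\mathcal N]=0$. A union over balls with rational centers and radii completes the proof. ∎

## Appendix C: Proof of Lemma 6

On $\mathcal U$, we can cover $Z$ by finitely many open boxes inside $X$ with the following property. In each box, some coordinate derivative $\partial_j\delta$ is bounded away from zero. On the two faces orthogonal to that coordinate, $\delta$ has opposite signs and is bounded away from zero.

By Lemma 5, the same holds for $\delta_n$ when $n$ is large. Also, $|\delta_n|\gtrsim1$ outside any fixed neighborhood of $Z$ for large $n$. Within each box, $\Gamma$ is thus a graph over the base, at distance $\gtrsim1$ from those two faces. By the implicit function theorem, these graphs have $C^\alpha$ norms $\lesssim1$.

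Lemma 9 gives $\|\Lambda_\omega-P_\omega\|_2\lesssim\bar\sigma$. The Cauchy–Schwarz inequality and (4) then give
$$\|c_\omega\|_{C^1(X)}\lesssim\bar\sigma .$$
Moreover, $P_\omega\ge\mathbb E_n(2W)^{-b}\gtrsim1$.

The set $\Gamma$ has zero volume and $\sum_\omega c_\omega=0$. We can therefore rewrite (1) as
$$G_n(\pi)=\sum_\omega\int_XJ_\omega,\qquad J_\omega=2\big(-c_\omega\operatorname{sgn}\delta_n-P_\omega|\delta_n|\big)_+ .$$
The integrand vanishes unless $|\delta_n|\lesssim\bar\sigma$.

Fix a box and a line in its distinguished direction, meeting $\Gamma$ at $z'$. Let $t$ be the signed distance from $z'$, oriented so that $\delta_n$ increases, and put $a=|\partial_j\delta_n(z')|$. Only $|t|\lesssim\bar\sigma$ contributes. In that range, equicontinuity of $\nabla\delta_n$ and the bound on $\nabla c_\omega$ give
$$|\delta_n|=(1+o(1))a|t|,\qquad c_\omega=c_\omega(z')+o(1)|t| .$$
Thus $J_\omega$ lies between two functions of the form
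$$2\big(-c_\omega(z')\operatorname{sgn}t-(1\pm o(1))P_\omega a|t|\big)_+ .$$
Its integral along the line is $(1+o(1))\,c_\omega(z')^2/(P_\omega a)$.

Take a fixed continuous partition of unity near $Z$, subordinate to the boxes. Each of its functions varies by $o(1)$ over the contributing range of $t$. On each graph, Lebesgue measure on the base divided by $|\partial_j\delta_n|$ equals $dS/|\nabla\delta_n|$. Integrating over the bases and summing gives
$$\int_XJ_\omega=(1+o(1))\|c_\omega\|_\Gamma^2/P_\omega. \qquad ∎$$

## Appendix D: Proof of Lemma 7

Fix a plan and an outcome $\omega$. Put
$$\Psi=\Lambda_\omega-P_\omega,\qquad F_\ell=\Lambda_\omega\,(\omega_\ell-\eta(f(u_\ell))).$$
Then $\partial_h\Psi=\sum_\ell F_\ell h(u_\ell)$, $|F_\ell|\le1$, and $\|\Psi\|_2\lesssim\bar\sigma$. A subscript $i$ or $j$ abbreviates $x_i$ or $x_j$, and $\sigma_z=\sigma(z)$.

### D.1 An exact expression for the error

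Let $\zeta(z)=\mathbb E_n[A_z\Psi]$. Since $\eta(f(z))-p_n(z)=w(z)e_z+A_z$, Lemma 10 gives
$$c_\omega(z)-w(z)\sum_\ell\beta_{\omega,\ell}\,g(z,u_\ell)=\zeta(z)-w(z)\sum_i\zeta(x_i)g(z,x_i).$$
By the definition of $M$, it suffices to prove
$$\sum_i|\zeta(x_i)|\lesssim\bar\sigma,\qquad \|\zeta\|_\Gamma\lesssim\bar\sigma M. \tag{7}$$

Let $\tau_z=\frac12\eta''(\mathbb E_nf(z))$, which is bounded. Define the centered variables
$$A_z'=\eta'(f(z))-w(z),\qquad B_z'=A_z'-2\tau_ze_z,\qquad B_z=A_z-\tau_z(e_z^2-\mathbb E_ne_z^2).$$
They satisfy $\partial_hA_z=A_z'h(z)$ and $\partial_hB_z=B_z'h(z)$. Since $\eta'''$ is bounded, we also have $|\partial_hB_z'|\le C|e_z||h(z)|$.

Repeated application of Lemma 9(a) gives, for each fixed $p$,
$$\|e_z\|_p+\|A_z'\|_p\lesssim\sigma_z,\qquad\|B_z'\|_p\lesssim\sigma_z^2,\qquad\|B_z\|_p\lesssim\sigma_z^3. \tag{8}$$
Lemma 9(b) and (5) give, for any uniformly bounded numbers $a_i$,
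$$\|r_z\|_p^2\lesssim\sum_i\sigma_i^2\,g(z,x_i)^2,\qquad\Big\|\sum_ia_i\,g(z,x_i)e_i\Big\|_p\lesssim\sigma_z. \tag{9}$$

Apply Lemma 10 with $\Theta=e_z\Psi$. As $\mathbb E_n\Psi=0$,
$$\mathbb E_n[e_z^2\Psi]=\sum_\ell g(z,u_\ell)\mathbb E_n[e_zF_\ell]-\mathbb E_n[e_zr_z\Psi].$$
It follows that
$$\zeta(z)=\tau_z\sum_\ell g(z,u_\ell)\mathbb E_n[e_zF_\ell]+\mathbb E_n\big[(B_z-\tau_ze_zr_z)\Psi\big]. \tag{10}$$

### D.2 The sum over the queries

Let $\varepsilon_i=\operatorname{sgn}\zeta(x_i)$, which is a constant under the posterior. Evaluate (10) at $x_i$, multiply by $\varepsilon_i$, and sum over $i$. By (9), the first term contributes
$$\sum_\ell\mathbb E_n\Big[F_\ell\sum_i\varepsilon_i\tau_i\,g(x_i,u_\ell)e_i\Big]\lesssim\bar\sigma .$$
The second contributes $\mathrm{Cov}_n(\Theta,\Psi)$, where $\Theta=\sum_i\varepsilon_i(B_i-\tau_ie_ir_i)$.

Differentiation gives $\partial_h\Theta=\sum_jD_jh(x_j)$, with
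$$D_j=\varepsilon_jB_j'-\varepsilon_j\tau_jr_j-A_j'\sum_i\varepsilon_i\tau_i\,g(x_i,x_j)e_i .$$
By (8), (9), and Hölder's inequality, the first and third terms have $L^4$ norm $\lesssim\sigma_j^2$. For the middle term, (9) and (5) give
$$\sum_j\|r_j\|_4^2\lesssim\sum_i\sigma_i^2\sum_jg(x_j,x_i)^2\lesssim\sum_i\sigma_i^4 .$$
Lemmas 9(b) and 11 now yield $\mathrm{Var}_n\Theta\lesssim\sum_i\sigma_i^4\lesssim1$. Hence $|\mathrm{Cov}_n(\Theta,\Psi)|\lesssim\bar\sigma$, which proves the first part of (7).

### D.3 The norm on the boundary

Equations (8)–(10) imply
$$|\zeta(z)|\lesssim\bar\sigma\Big(\sum_\ell|g(z,u_\ell)|+\sigma_z^3+\Big(\sum_i\sigma_z^2\sigma_i^2\,g(z,x_i)^2\Big)^{1/2}\Big).$$
Using $\sigma_z^2\sigma_i^2\le\sigma_z^4+\sigma_i^4$ and (5), we obtain
$$\sum_i\sigma_z^2\sigma_i^2\,g(z,x_i)^2\lesssim\sigma_z^6+\sum_i\sigma_i^4\,g(z,x_i)^2 .$$
Let $\sigma_*=\max_\Gamma\sigma$. Integrating over $\Gamma$, whose surface measure is bounded, and applying Lemma 11 gives
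$$\|\zeta\|_\Gamma\lesssim\bar\sigma\,(M+\sigma_*^3).$$

It remains to show that $\sigma_*^3\lesssim M$. Let $z_*\in\Gamma$ attain $\sigma_*$. If $d=1$, then $M\gtrsim g(z_*,z_*)=\sigma_*^2$, which suffices.

If $d\ge2$, take a box from Appendix C that contains $z_*$. Let $\varphi$ be the restriction of $g(\cdot,z_*)$ to the graph, viewed as a function on the base. Then $\|\varphi\|_\infty=\sigma_*^2$, and this value is attained at the point corresponding to $z_*$. By (F1) and the $C^\alpha$ bound on the graph,
$$\|\varphi\|_{C^\alpha}\lesssim\|g(\cdot,z_*)\|_H\le\sigma_* .$$
The interpolation inequality for Hölder norms gives
$$\|\nabla\varphi\|_\infty\lesssim\|\varphi\|_\infty^{1-1/\alpha}\|\varphi\|_{C^\alpha}^{1/\alpha}\lesssim\sigma_*^{2-1/\alpha}.$$
Therefore $\varphi\ge\sigma_*^2/2$ on a subset of the base of measure $\gtrsim\sigma_*^{(d-1)/\alpha}$. Since $(d-1)/\alpha<2$,
$$M^2\ge\|g(\cdot,z_*)\|_\Gamma^2\gtrsim\sigma_*^{4+(d-1)/\alpha}\gtrsim\sigma_*^6 .$$
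This proves the second part of (7). ∎

## Appendix E: Proof of Lemma 8

### E.1 Two estimates in the Sobolev space

Write $[\xi]=(1+|\xi|^2)^{1/2}$, and note that $s>1$. For real $\varphi\in C_c^\infty(\mathbb R^d)$ and $v,h\in H$,
$$|\langle v,\varphi h\rangle-\langle\varphi v,h\rangle|\le C\,\big\|[\cdot]^{2s}\hat\varphi\big\|_{L^1}\|v\|_{H^{s-1}}\|h\|_H. \tag{11}$$
Indeed, the left side is at most
$$C\iint|\mu(\xi)-\mu(\xi')|\,|\hat\varphi(\xi-\xi')|\,|\hat v(\xi)|\,|\hat h(\xi')|\,d\xi\,d\xi'.$$
The mean value theorem gives $|\mu(\xi)-\mu(\xi')|\le C[\xi-\xi']^{2s}[\xi]^{s-1}[\xi']^s$, and Young's convolution inequality proves (11).

Next, fix an integer $m>s+d/2$. If the supports of $v,h\in H$ are at distance at least $t>0$, then
$$|\langle v,h\rangle|\le Ct^{d-2m}\|v\|_{L^2}\|h\|_{L^2}. \tag{12}$$
To see this, note that $\Delta^m\mu$ is integrable. Away from the origin, the inverse Fourier transform of $\mu$ is therefore a function bounded by $C|x|^{-2m}$. Young's inequality proves (12) for smooth compactly supported functions, and approximation gives the general case.

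### E.2 The cutoff argument

For $j\ge1$, choose a smooth $\chi_j:\mathbb R^d\to[0,1]$ that vanishes on $Z^{(1+4^{-j})\rho}$ and equals one outside $Z^{(1+2\cdot4^{-j})\rho}$. By mollifying indicators, we can arrange that its derivatives of order $q$ are bounded by $C_q4^{jq}$. Also fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $Z^{2\rho}$ and is supported in $Z^{3\rho}\subset X$. Below, $C\ge1$ depends only on the kernel and these cutoffs.

Fix $z\in Z^\rho$, and write
$$h=g(\cdot,z),\qquad h_j=\chi_jh,\qquad q_j=Q(h_j,h_j)^{1/2},\qquad N=\|h\|_{L^2(X)}>0 .$$
Since $\chi_j(z)=0$, the reproducing property gives
$$0=Q(h,\chi_jh_j)=\langle h,\chi_jh_j\rangle+\sum_iw(x_i)h_j(x_i)^2 .$$
Thus $q_j^2=T_j(h)$, where
$$T_j(v)=\langle\chi_jv,h_j\rangle-\langle v,\chi_jh_j\rangle=\langle v,(1-\chi_j)h_j\rangle-\langle(1-\chi_j)v,h_j\rangle .$$

Decompose $h=v_1+v_2+v_3$, with
$$v_1=(1-\chi_{j+1})h,\qquad v_2=\psi h_{j+1},\qquad v_3=(1-\psi)h=(1-\psi)h_j .$$
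We bound the three contributions separately.

- We have $T_j(v_1)=-\langle v_1,\chi_jh_j\rangle$. The two supports are at distance at least $4^{-j}\rho/2$, and $\|v_1\|_{L^2}\le N$. By (12), $|T_j(v_1)|\le C^jNq_j$.
- We have $T_j(v_3)=\langle v_3,(1-\chi_j)h_j\rangle$. The two supports are at distance at least $\rho/2$, and $\|(1-\chi_j)h_j\|_{L^2}\le N$. By (12), $|T_j(v_3)|\le CNq_j$.
- We have $\|v_2\|_{L^2}\le N$ and $\|v_2\|_H\le Cq_{j+1}$. Sobolev interpolation and (11), with $\varphi=1-\chi_j$, give $|T_j(v_2)|\le C^jN^{1/s}q_{j+1}^{1-1/s}q_j$.

Combining these bounds, the numbers $a_j=\log(1+q_j/N)$ satisfy
$$a_j\le Cj+(1-1/s)\,a_{j+1}.$$
For fixed $n$ and $z$, we have $q_j\le C^jQ(h,h)^{1/2}$, so $a_j=O(j)$. Iterating the recursion therefore gives
$$a_1\le C\sum_{j\ge1}j(1-1/s)^{j-1}.$$
This bound does not depend on $n$ or $z$. Hence $q_1\lesssim N$.

If $x$ is far, then $\chi_1(x)=1$, and
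$$|g(x,z)|=|h_1(x)|\le\sigma(x)\,q_1\lesssim\bar\sigma\,\|g(\cdot,z)\|_{L^2(X)} .$$
Square this inequality and integrate over $z\in\Gamma\subset Z^\rho$. By Fubini's theorem,
$$\|g(\cdot,x)\|_\Gamma^2\lesssim\bar\sigma^2\int_X\|g(\cdot,x')\|_\Gamma^2\,dx'\le\bar\sigma^2M^2. \qquad ∎$$

## Appendix F: Proof of Proposition 2

Let $c_n(z,x)=\mathrm{Cov}_n(\eta(f(z)),\eta(f(x)))$. The expected excess error at $z$ is at most $\mathbb E[c_n(z,z)^{1/2}]$. It therefore suffices to show that $c_n(z,z)\to0$ almost surely at every test point.

In both parts, the posterior loss is bounded, and its expected decreases telescope. The maximal one-step gain is thus summable and tends to zero almost surely.

*(a)* By (1), the contribution of a test point $z$ to the gain of a query $x$ is proportional to
$$\big(|c_n(z,x)|-\theta|\delta_n(z)|\big)_+,\qquad\text{for some }\theta\in\{p_n(x),1-p_n(x)\}.$$
Taking $x=z$ shows that $\lim_nc_n(z,z)\le|\delta_\infty(z)|$. On the event $\delta_\infty(z)=0$, the limiting variance therefore vanishes, and $f(z)=0$ almost surely. This event has probability zero.

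If $x$ is queried infinitely often, Lemma 9(a) gives $c_n(x,x)\to0$. Since every $\delta_\infty(z)$ is nonzero and $\theta\gtrsim1$, the gain of $x$ is eventually zero. After some time, only such points are queried, so the maximal gain is eventually zero. All later queries are then uniform. By the conditional Borel–Cantelli lemma, every point is queried infinitely often, and its variance tends to zero.

*(b)* The expected reduction of logarithmic loss at $z$ is the expected Kullback–Leibler divergence between the Bernoulli laws with means $p_{n+1}(z)$ and $p_n(z)$. By Pinsker's inequality, the gain of $x$ is at least
$$\frac{2}{p_n(x)(1-p_n(x))}\int_Xc_n(z,x)^2dz\ \ge\ 8\int_Xc_n(z,x)^2dz .$$
Hence $c_n(\cdot,x)\to0$ in $L^2(X)$ for every $x$. By (4), these functions are uniformly Lipschitz, so $c_n(x,x)\to0$. ∎
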